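\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\MF}{\mathcal{F}}
\newcommand{\MQ}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Exp}{\mathrm{exp}}
\newcommand{\Obs}{\mathrm{obs}}

\begin{document}

\title{The Identified Set under\\ Combined Experimental and Observational Data:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
\citet{sakaguchi} characterizes what experimental and observational data together reveal about distributional treatment effects. The data fix the distribution of each potential outcome given the covariates and the self-selection type, and they leave the conditional copula free. This note gives a short proof of that theorem under its original assumptions. Two weighting identities show that, for a fixed study design, matching the data is equivalent to matching those distributions. This one equivalence gives both validity and sharpness. We also shorten the proof of the accompanying criterion for strict tightening of supermodular bounds, and correct its treatment of ties.
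\end{abstract}

\section{Introduction}

A randomized experiment reveals the distribution of each of the potential outcomes $Y_1$ and $Y_0$, but not how the two are paired. Distributional treatment effect (DTE) parameters, such as the share of individuals with $Y_1>Y_0$, can therefore usually only be bounded. An observational sample adds information because it records the treatment $S$ that individuals choose for themselves.

The central theorem of \citet[Theorem 3.3]{sakaguchi} says exactly how much it adds. With covariates $X$, the combined data are worth as much as knowing the distributions of $(Y_1,S,X)$ and $(Y_0,S,X)$, and no more. The original proof first solves for these distributions. It then specifies a population in six stages, recovering $S$ in the experiment from its conditional distribution given the potential outcomes. With the help of a second lemma, it verifies in turn external validity, the observed distribution, the distribution of $(S,X)$, and the value of the parameter.

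Our proof replaces these calculations by one equivalence. View the combined data as a study with three arms: assigned to treatment, assigned to control, and free to choose. Once the arm probabilities are fixed, the observed distribution and the pair of distributions above determine each other. One direction is the identification half of the theorem. The other is the sharpness half, because any candidate distribution of $(Y_1,Y_0,S,X)$ can be allocated to the three arms by lottery. The independence assumptions then hold by definition, and the parameter needs no recomputing because the candidate distribution is never altered. The argument applies to arbitrary real outcomes and arbitrary covariate distributions.

As a supplement, we revisit the question of when data combination strictly tightens the bounds for a strictly supermodular parameter \citep[Theorem 4.2]{sakaguchi}. Exchanging the untreated outcomes of two individuals replaces the two integral representations used in the original proof.

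\subsection*{Related Literature}

Two lines of work bear on this note. The first concerns data combination. \citet{tian} obtain sharp bounds for binary outcomes. Recovering type-specific outcomes by subtracting an observational quantity from an experimental one is well known; see \citet{long}, \citet{geneletti}, and \citet[Theorem 1]{dawid}. \citet{deja} uses the three-arm description and divides by the arm probabilities in a discrete setting, and such weighting goes back to \citet{horvitz}.

Apart from the original proof, the closest sharpness arguments are those of \citet[Section 9.1]{honavar} and \citet[Section S6]{tabri}. For binary outcomes, the former solve for the missing margins, build a table for each type, mix the tables, and randomize trial assignment independently. The latter couples the outcomes within each type to bound their joint distribution function, taking the population marginals as known. Our lottery is the same randomization device, and it produces the same population as Sakaguchi's six stages. The simplification lies in the verification. Since Lemma~\ref{lem:equiv} is an equivalence, we need neither solve for the missing distributions nor check separately that the constructed population fits the data.

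The second line concerns bounds under fixed marginals. We use the distributional transform of \citet{ruschendorf} to pass to copulas and, in Section~\ref{sec:bounds} only, the bounds of \citet{fan}. The exchange argument is classical in the theory of rearrangements \citep{lorentz,tchen}. For the lower bound on the probability of harm with binary outcomes, \citet[Web Appendix 2]{sarvet} give an opposite-signs criterion of the same kind as Theorem~\ref{thm:power}.

\subsection*{Structure of the Paper}

Section~\ref{sec:setup} recalls the model and Section~\ref{sec:char} states the main theorem. Sections~\ref{sec:bounds} and~\ref{sec:example} concern strict tightening and are not needed for that theorem. Section~\ref{sec:conclusion} sums up. The proofs are collected in the Supplemental Appendix.

\section{Setup}\label{sec:setup}

The model and the identified sets are those of \citet{sakaguchi}, except that the potential outcomes need not be continuous.

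\subsection{Combined Experimental and Observational Data}

An individual is described by $W=(Y_1,Y_0,S,X)$, with real potential outcomes $Y_1,Y_0$, self-selection type $S\in\{0,1\}$, and covariate vector $X$. The researcher sees $(Y,D,G,X)$, where $Y$ is the outcome, $D\in\{0,1\}$ the treatment received, and $G\in\{\Exp,\Obs\}$ the data source. We identify distributions with their CDFs and indicate marginals and conditionals by subscripts. The true distribution of all the variables is $F^*$, to which $\BP$ and $\E$ refer by default. It satisfies the following conditions.

\begin{assumption}[Observed Outcomes]\label{a:PO}
$Y=Y_D$ a.s.
\end{assumption}
\begin{assumption}[Self-selection]\label{a:SS}
$D=S$ a.s.\ on $\{G=\Obs\}$.
\end{assumption}
\begin{assumption}[Random Assignment]\label{a:RA}
$(Y_1,Y_0)\indep D\mid X,\,G=\Exp$.
\end{assumption}
\begin{assumption}[External Validity]\label{a:EV}
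$(Y_1,Y_0,S)\indep G\mid X$.
\end{assumption}
\begin{assumption}[Overlap]\label{a:OL}
$\BP(D=d,G=g\mid X)>0$ a.s.\ for every $(d,g)$.
\end{assumption}

Define the \emph{arm} $A\in\{0,1,\Obs\}$ and its true probabilities by
\[
A=\begin{cases}D&\text{if }G=\Exp,\\ \Obs&\text{if }G=\Obs,\end{cases}
\qquad \pi_a(x)=\BP(A=a\mid X=x).
\]
The arm is observed. By overlap, we may take each $\pi_a$ to be positive everywhere.

\subsection{Parameters and Identified Sets}

The parameter is $\theta_o=\E[\psi(Y_1,Y_0)]$ for a Borel function $\psi:\mathbb{R}^2\to\mathbb{R}$. Let $\MF^\dagger$ be the class of distributions satisfying Assumptions~\ref{a:PO}--\ref{a:OL}. Its members that fit the experimental data and the combined data form, respectively,
\begin{align*}
\MF^*_{\Exp}&=\{F\in\MF^\dagger: F_{YDX|G=\Exp}=F^*_{YDX|G=\Exp},\ F_X=F^*_X\},\\
\MF^*&=\{F\in\MF^\dagger: F_{YDGX}=F^*_{YDGX}\}.
\end{align*}
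The corresponding identified sets are
\[
\Theta_I=\{\E_F[\psi(Y_1,Y_0)]:F\in\MF^*_{\Exp}\},\qquad
\Theta_{IC}=\{\E_F[\psi(Y_1,Y_0)]:F\in\MF^*\}.
\]
Every set of expectations is taken over the distributions for which the expectation exists.

\section{Characterization of Identified Sets}\label{sec:char}

For $j\in\{I,IC\}$, write $Z=X$ when $j=I$ and $Z=(S,X)$ when $j=IC$. A \emph{conditional copula} is a family $C(\cdot,\cdot|z)$, measurable in $z$, of bivariate CDFs with uniform marginals on $[0,1]$. It defines a distribution $Q_C$ of $(Y_1,Y_0,Z)$ under which $Z\sim F^*_Z$ and the outcomes have conditional CDF
\[
C\bigl(F^*_{Y_1|Z}(y_1|z),F^*_{Y_0|Z}(y_0|z)\bigm|z\bigr).
\]
The copula-based sets of \citet{sakaguchi} are
\[
\widetilde\Theta_j=\{\E_{Q_C}[\psi(Y_1,Y_0)]: C\text{ is a conditional copula given }Z\}.
\]
By the conditional form of Sklar's theorem (Lemma~\ref{lem:sklar}), the distributions $Q_C$ are exactly the members of
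\[
\MQ_j=\{\text{distributions $Q$ of }(Y_1,Y_0,Z): Q_{Y_dZ}=F^*_{Y_dZ}\text{ for }d=0,1\}.
\]
Copulas play no other part in the argument.

\subsection{Characterization of $\Theta_I$ for Experimental Data}

The benchmark is Proposition 3.1 of \citet{sakaguchi}, which we obtain as a by-product of the main proof.

\begin{proposition}[Characterization of $\Theta_I$]\label{prop:exp}
$\Theta_I=\widetilde\Theta_I$.
\end{proposition}

\subsection{Characterization of $\Theta_{IC}$ for Combined Data}

The following lemma contains the only calculation involving the data.

\begin{lemma}[Observational Equivalence]\label{lem:equiv}
Let $F$ satisfy Assumptions~\ref{a:PO}--\ref{a:EV} and $F_{AX}=F^*_{AX}$. Then
\[
F_{YDGX}=F^*_{YDGX}\quad\Longleftrightarrow\quad F_W\in\MQ_{IC}.
\]
\end{lemma}

Its two directions give the two inclusions of the main theorem.

\begin{theorem}[Characterization of $\Theta_{IC}$]\label{thm:main}
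$\{F_W:F\in\MF^*\}=\MQ_{IC}$. Consequently, $\Theta_{IC}=\widetilde\Theta_{IC}$ for every $\psi$.
\end{theorem}

The second assertion is Theorem 3.3 of \citet{sakaguchi}. Assumption~\ref{a:RA} allows experimental assignment to depend on $S$, and both the lemma and the theorem cover that case.

\begin{remark}[Additional Restrictions]
Suppose that $F_W$ is also required to lie in some class $\mathcal R$, for instance one expressing positive dependence or generalized Roy selection. Intersecting both sides of the first assertion with $\mathcal R$ gives the identified set $\{\E_Q[\psi(Y_1,Y_0)]:Q\in\MQ_{IC}\cap\mathcal R\}$. This is the sharpness step in Proposition 6.1 of \citet{sakaguchi}, with no need to repeat the construction.
\end{remark}

\section{Sharp Bounds}\label{sec:bounds}

In this section $\psi$ is right-continuous and strictly supermodular:
\[
\psi(y_1,y_0)+\psi(y_1',y_0')>\psi(y_1,y_0')+\psi(y_1',y_0)
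\quad\text{whenever }y_1<y_1',\ y_0<y_0'.
\]
Write $H^{-1}(u)=\inf\{y:H(y)\ge u\}$ for a CDF $H$. Let $V$ be uniform on $(0,1)$ and independent of $Z\sim F^*_Z$, and define $Q_j^U,Q_j^L\in\MQ_j$ as the distributions of
\[
\bigl(F^{*,-1}_{Y_1|Z}(V|Z),\,F^{*,-1}_{Y_0|Z}(V|Z),\,Z\bigr)
\quad\text{and}\quad
\bigl(F^{*,-1}_{Y_1|Z}(V|Z),\,F^{*,-1}_{Y_0|Z}(1-V|Z),\,Z\bigr).
\]
Let $\theta_j^U$ and $\theta_j^L$ be the expectations of $\psi$ under them. As in \citet[Theorem 4.2]{sakaguchi}, assume that these four numbers are finite and that one of the following holds:
\begin{enumerate}
\item[(a)] $\psi$ is symmetric and $\E[\psi(Y_d,Y_d)]$ is finite for $d=0,1$;
\item[(b)] $\E[\psi(Y_1,\bar y_0)]$ and $\E[\psi(\bar y_1,Y_0)]$ are finite for some constants $\bar y_0,\bar y_1$.
\end{enumerate}
Under these conditions, \citet[Theorem 3.2(i)]{fan}, with $Z$ as the covariate, show that $\widetilde\Theta_j=[\theta_j^L,\theta_j^U]$. Section~\ref{sec:char} therefore gives
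\begin{equation}\label{eq:interval}
\Theta_j=\{\E_Q[\psi(Y_1,Y_0)]:Q\in\MQ_j\}=[\theta_j^L,\theta_j^U],\qquad j\in\{I,IC\}.
\end{equation}
To compare the two intervals, put, for $y=(y_1,y_0)$,
\begin{align*}
\Delta_s^U(y)&=F^*_{Y_1|SX}(y_1|s,X)-F^*_{Y_0|SX}(y_0|s,X),\\
\Delta_s^L(y)&=F^*_{Y_1|SX}(y_1|s,X)+F^*_{Y_0|SX}(y_0|s,X)-1.
\end{align*}

\begin{theorem}[Identification Power of Data Combination]\label{thm:power}
Under the conditions of this section, for each $k\in\{L,U\}$, we have $\theta_{IC}^k=\theta_I^k$ if and only if
\begin{equation}\label{eq:sign}
\Delta_0^k(y)\,\Delta_1^k(y)\ge0\quad\text{a.s., for every }y\in\mathbb{R}^2.
\end{equation}
Thus $\Theta_{IC}=\Theta_I$ if and only if \eqref{eq:sign} holds for both $k$.
\end{theorem}

\begin{remark}[Ties]\label{rem:ties}
Let $\psi_c$ be the measure generated by the rectangle increments of $\psi$. The criterion in \citet[Theorem 4.2]{sakaguchi} asks that, for $\psi_c$-almost every $y$, the indicators $\I\{\Delta_s^L(y)>0\}$ and $\I\{\Delta_s^U(y)<0\}$ be a.s.\ constant in $s$. Since $\psi_c$ charges every nondegenerate rectangle, this gives the inequality in \eqref{eq:sign} on a dense set of $y$, and then everywhere by right-continuity. The sufficiency of that criterion is therefore recovered in full. Its necessity is recovered whenever all $\Delta_s^k(y)$ are a.s.\ nonzero for $\psi_c$-almost every $y$. The next section shows that necessity can fail otherwise.
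\end{remark}

\section{Numerical Illustration of Ties}\label{sec:example}

Take no covariates, three equally likely randomized arms, and $\psi(y_1,y_0)=y_1y_0$, so that $\psi_c$ is Lebesgue measure. Let $S$ be a fair coin and, given $S=s$, let each potential outcome be uniform on $[-1-s,1+s]$. Then $\E[Y_d^2]=5/6$, and the Cauchy--Schwarz inequality gives $\Theta_I\subseteq[-5/6,5/6]$. The couplings $Y_0=Y_1$ and $Y_0=-Y_1$ and their mixtures lie in $\MQ_{IC}$. Hence
\[
\Theta_{IC}=\Theta_I=[-5/6,\,5/6].
\]
However, on the triangle $1<y_1<y_0<2$ we have $\Delta_0^U(y)=0$ and $\Delta_1^U(y)=(y_1-y_0)/4<0$. The indicator $\I\{\Delta_s^U(y)<0\}$ thus varies with $s$ on a set of positive measure, although the bounds do not tighten.

\section{Conclusion}\label{sec:conclusion}

Given the arm probabilities, the combined data and the distributions of $(Y_1,S,X)$ and $(Y_0,S,X)$ carry the same information. Any population can be sent through the same three arms, so nothing else about it is restricted. These two observations prove Sakaguchi's characterization, and they apply unchanged under further restrictions on the population.

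\newpage
\appendix
\part*{Supplemental Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs and a Standard Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
For $d\in\{0,1\}$ and bounded Borel $h\ge0$,
\begin{align}
\E_F\!\left[\frac{h(Y,X)\,\I\{D=d,G=\Obs\}}{\pi_{\Obs}(X)}\right]&=\E_F[h(Y_d,X)\,\I\{S=d\}],\label{eq:obs}\\
\E_F\!\left[\frac{h(Y,X)\,\I\{D=d,G=\Exp\}}{\pi_d(X)}\right]&=\E_F[h(Y_d,X)].\label{eq:exp}
\end{align}
Indeed, Assumptions~\ref{a:PO} and~\ref{a:SS} let us replace $Y$ by $Y_d$ in both lines and $D$ by $S$ in the first. The weights then cancel, since Assumptions~\ref{a:RA} and~\ref{a:EV} give $\BP_F(A=\Obs\mid W)=\pi_{\Obs}(X)$ and $\BP_F(A=d\mid Y_d,X)=\pi_d(X)$.

The same identities hold under $F^*$. The left sides agree under $F$ and $F^*$ for all $(h,d)$ exactly when $F_{YDGX}=F^*_{YDGX}$, because $h$ may be any indicator times the denominator. The right sides agree for all $(h,d)$ exactly when $F_W\in\MQ_{IC}$, because \eqref{eq:exp} minus \eqref{eq:obs} equals $\E_F[h(Y_d,X)\,\I\{S=1-d\}]$.
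\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $F\in\MF^*$, then $F_{AX}=F^*_{AX}$ because $(A,X)$ is observed. Lemma~\ref{lem:equiv} gives $F_W\in\MQ_{IC}$.

Conversely, let $Q\in\MQ_{IC}$. Draw $W\sim Q$ and, given $W$, draw $A=a$ with probability $\pi_a(X)$. Set
\begin{equation}\label{eq:lottery}
(D,G)=\begin{cases}(A,\Exp)&\text{if }A\in\{0,1\},\\ (S,\Obs)&\text{if }A=\Obs,\end{cases}
\qquad Y=Y_D.
\end{equation}
The resulting distribution $F$ has $F_W=Q$ and $F_{AX}=F^*_{AX}$. It satisfies Assumptions~\ref{a:PO} and~\ref{a:SS} by \eqref{eq:lottery}, and Assumptions~\ref{a:RA} and~\ref{a:EV} because $A\indep W\mid X$. Lemma~\ref{lem:equiv} gives $F_{YDGX}=F^*_{YDGX}$, which also implies Assumption~\ref{a:OL}. Hence $F\in\MF^*$.

The two classes of distributions are therefore equal. Integrating $\psi$ and using Lemma~\ref{lem:sklar} below gives $\Theta_{IC}=\widetilde\Theta_{IC}$.
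\end{proof}

The next lemma is Sklar's theorem in conditional form, on which the original proof also relies. We include R\"uschendorf's argument to settle measurability in $z$. It uses the following fact \citep[Proposition 2.1]{ruschendorf}: if $T$ has CDF $H$ and $V$ is an independent uniform variable on $(0,1)$, then $U=(1-V)H(T-)+VH(T)$ is uniform and $T=H^{-1}(U)$ a.s. For continuous $H$, this is simply $U=H(T)$.

\begin{lemma}\label{lem:sklar}
$\MQ_j=\{Q_C:C\text{ is a conditional copula given }Z\}$.
\end{lemma}

\begin{proof}
Each $Q_C$ lies in $\MQ_j$ because copulas have uniform marginals. Conversely, let $(Y_1,Y_0,Z)\sim Q\in\MQ_j$, and define $U_d$ by the formula above with $T=Y_d$ and $H=F^*_{Y_d|Z}(\cdot|Z)$. Given $Z$, each $U_d$ is uniform, so a version $C$ of the regular conditional CDF of $(U_1,U_0)$ is a conditional copula. Since $H^{-1}(u)\le y$ is equivalent to $u\le H(y)$, we have $Q=Q_C$.
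\end{proof}

This completes the proof of the main theorem. The remaining proofs concern the comparison with experimental data alone.

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Under any $F\in\MF^\dagger$, Assumptions~\ref{a:PO} and~\ref{a:RA}--\ref{a:OL} give $F_{Y_d|X}(\cdot|x)=F_{Y|AX}(\cdot|d,x)$ for $F_X$-almost every $x$. Hence $F\in\MF^*_{\Exp}$ implies $F_{Y_1Y_0X}\in\MQ_I$.

Conversely, extend $Q\in\MQ_I$ to a distribution of $W$ by an independent fair coin $S$, and construct $F$ as in the proof of Theorem~\ref{thm:main}. Assumptions~\ref{a:PO}--\ref{a:EV} and $F_{AX}=F^*_{AX}$ hold as before. Overlap holds because the four cells have conditional probabilities $\pi_0,\pi_1,\pi_{\Obs}/2,\pi_{\Obs}/2$. By \eqref{eq:exp}, the observed distributions under $F$ and $F^*$ agree on $\{G=\Exp\}$. Thus $F\in\MF^*_{\Exp}$ and $F_{Y_1Y_0X}=Q$. Now integrate $\psi$ and use Lemma~\ref{lem:sklar}.
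\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Fix $y$ and write $t^\pm=\max\{\pm t,0\}$. Define two opposite quadrants by
\begin{align*}
R^+&=\{Y_1\le y_1,\,Y_0>y_0\},& R^-&=\{Y_1>y_1,\,Y_0\le y_0\}&&\text{if }k=U,\\
R^+&=\{Y_1\le y_1,\,Y_0\le y_0\},& R^-&=\{Y_1>y_1,\,Y_0>y_0\}&&\text{if }k=L.
\end{align*}
Given $Z$, each quadrant corresponds to an interval of values of $V$ in the definition of $Q_j^k$. Taking lengths gives
\begin{equation}\label{eq:quadrant}
Q_{IC}^k(R^\pm\mid X)=\E\bigl[(\Delta_S^k(y))^\pm\bigm|X\bigr],\qquad
Q_I^k(R^+\mid X)=\bigl(\E[\Delta_S^k(y)\mid X]\bigr)^+.
\end{equation}
If \eqref{eq:sign} holds, taking the positive part commutes with averaging over $S$. Then $Q_{IC}^k(R^+)=Q_I^k(R^+)$ for every $y$. These probabilities determine the distribution of $(Y_1,Y_0)$, so $\theta_{IC}^k=\theta_I^k$.

Suppose that \eqref{eq:sign} fails at $y$. Since $\BP(S=s\mid X)=\BP(D=s\mid G=\Obs,X)>0$ for both $s$, \eqref{eq:quadrant} shows that $Q_{IC}^k(R^+\mid X)\,Q_{IC}^k(R^-\mid X)>0$ with positive probability. Draw $X\sim F^*_X$, and then draw $(Y_1,Y_0)$ and $(Y_1',Y_0')$ independently from $Q_{IC}^k(\cdot\mid X)$; expectations below refer to these draws. The two pairs fall in opposite quadrants with positive probability. For $k=U$, the event
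\[
B=\bigl\{(Y_1-Y_1')(Y_0-Y_0')<0,\ \ |\psi(Y_1,Y_0')|+|\psi(Y_1',Y_0)|\le n\bigr\}
\]
therefore has positive probability for some $n$. Let $\widehat Y_0=Y_0'$ on $B$ and $\widehat Y_0=Y_0$ elsewhere. The cutoff $n$ makes $\psi(Y_1,\widehat Y_0)$ integrable.

Exchanging the two pairs preserves both $B$ and their joint distribution with $X$. Hence $(\widehat Y_0,X)$ is distributed as $(Y_0,X)$, and
\begin{multline*}
2\bigl(\E[\psi(Y_1,\widehat Y_0)]-\theta_{IC}^U\bigr)\\
=\E\bigl[\I_B\{\psi(Y_1,Y_0')+\psi(Y_1',Y_0)-\psi(Y_1,Y_0)-\psi(Y_1',Y_0')\}\bigr]>0
\end{multline*}
by strict supermodularity. The distribution of $(Y_1,\widehat Y_0,X)$ lies in $\MQ_I$, so \eqref{eq:interval} gives $\theta_I^U>\theta_{IC}^U$. For $k=L$, reverse the first inequality in $B$. The exchange then strictly lowers the expectation, and $\theta_I^L<\theta_{IC}^L$.
\end{proof}

\end{document}
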